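# Efficient inference in semi-parametric Markov models for multi-type point patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-parametric Markov models guard against spatial confounding through an unspecified baseline shared by all types of points. The baseline is removed by conditioning on the locations, although the locations also depend on the parameters of interest. We determine the exact local asymptotic minimax risk in these models. We assume local stability, finite range, non-singular information, mild regularity of covariates and baseline, a spectral gap, and mixing of the types given the locations. The minimax variance is then the inverse conditional information of the types. This holds even if the baseline is known up to a smooth perturbation of size $1/\log n$, where $n$ is the volume of the window. A block conditional likelihood attains the bound and gives asymptotically optimal one-sided tests, whereas the efficiency of conditional pseudo likelihood can be arbitrarily close to zero. We also find the exact gain from assuming a positive, slowly varying baseline. In the plane, a Hölder exponent strictly between $1/(k+1)$ and $1/k$ hides precisely the information in location statistics of order at most $k$. The results rest on a localization theorem for projections under Gibbs distributions.

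## 1 Introduction

Patterns of banks, crime scenes or trees are shaped both by interactions between points and by spatial variables that are never observed. Jensen, Coeurjolly and Waagepetersen (2025) proposed to absorb such variables into an unspecified baseline that multiplies the conditional intensity of every type. They eliminated the baseline with a conditional pseudo likelihood, which multiplies the probabilities of each observed type given all locations and all other types, and they proved asymptotic normality. Their method extends the conditional analyses of Diggle and Rowlingson (1994) and Hessellund et al. (2022) to Markov point processes.

It has not been known how much this protection costs. Conditioning discards the pooled pattern of locations, which depends on the interaction parameters. The usual semi-parametric calculation suggests that much of the discarded information can be recovered, since the scores for the baseline are only first order statistics. A further loss may come from using a pseudo likelihood. Existing efficiency theory for spatial point processes covers parametric Gibbs models (Mase, 1992) and Poisson models with a smooth function of observed covariates (Lin et al., 2024). It does not cover interacting points with a nuisance function that cannot be estimated consistently.

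In this paper we answer the question under two conditions of weak dependence. Conditioning on the locations loses nothing in the minimax sense, for estimation or for one-sided testing, and the usual semi-parametric bound is in general unattainable. The pseudo likelihood does lose information, sometimes almost all of it, and a block conditional likelihood recovers it. We also find the exact minimax variance when the baseline is assumed to vary slowly, except at certain critical degrees of smoothness.

These results have antecedents for independent observations. Godambe (1976) showed that conditional scores are optimal among unbiased estimating functions, and Lindsay (1983) studied their efficiency in mixture models. Waterman and Lindsay (1996) approximated conditional scores by projected scores. Such higher order orthogonality is developed further by Mackey et al. (2018), Bonhomme et al. (2024) and Escanciano and Terschuur (2026). Our estimators combine projected scores with a block version of the coding method of Besag (1974). Our lower bounds use priors with prescribed moments, in the tradition of Lepski et al. (1999).

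Spatial dependence creates a new difficulty. The information is defined by a projection involving the whole window. An estimator needs a local score that is orthogonal to the nuisance directions for every boundary configuration. A least favourable baseline needs a local perturbation that does not depend on the boundary configuration. We prove that both requirements can be met with asymptotically no loss. The proof for slowly varying baselines uses a reverse Poincaré inequality for polynomials, valid for all locally stable finite range processes.

## 2 Background on multi-type Markov point processes

A multi-type point process $Y$ on a bounded window in $\mathbb R^d$ is a finite random set of marked points $\xi=(u,i)$, with location $u$ and type $i\in\{1,\dots,p\}$. We write $X$ for the set of locations, $Y_B$ and $X_B$ for the restrictions to a set $B$, and $N(B)$ for the number of points in $B$. An integral over $\xi$ includes a sum over types. The ball with centre $u$ and radius $r$ is $B(u,r)$. Densities are taken with respect to the law $\mu$ of the unit rate multi-type Poisson process.

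### 2.1 Conditional intensities

Let $Y$ have a hereditary unnormalized density $g$ with $g(\emptyset)=1$. For a marked point $\xi$, put
$$\lambda(\xi,y)=g(y\cup\xi)/g(y),\qquad D_\xi H(y)=H(y\cup\xi)-H(y).$$
For a tuple $\xi=(\xi_1,\dots,\xi_j)$ we define $\lambda(\xi,y)$ by the same formula and set $D_\xi=D_{\xi_1}\cdots D_{\xi_j}$. The process is locally stable if $\lambda\{(u,i),y\}\le\bar\lambda$. It has range $R$ if $\lambda\{(u,i),y\}$ depends on $y$ only through $y_{B(u,R)}$. The GNZ formula states that, for non-negative $H$,
$$E\sum_{\xi\in Y}H(\xi,Y\setminus\xi)=E\int H(\xi,Y)\lambda(\xi,Y)\,d\xi .$$

We use the following standard consequences of local stability and finite range (Møller and Waagepetersen, 2003). Correlation functions of order $j$ are at most $\bar\lambda^j$. Given $Y_{B^c}$, the process $Y_B$ has density at most $e^{p|B|}\bar\lambda^{N(B)}$, and it is empty with probability at least $e^{-p\bar\lambda|B|}$. Configurations in sets more than $R$ apart are independent given the remaining points.

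### 2.2 Pinning and birth-death dynamics

If $g(\zeta)>0$, the pinned process $P^\zeta$ is the process with conditional intensity $\lambda(\xi,y\cup\zeta)$. It has the same $\bar\lambda$ and $R$, and
$$E\{\lambda(\zeta,Y)H(Y)\}=\rho(\zeta)E^\zeta H,\qquad \rho(\zeta)=E\lambda(\zeta,Y).\tag{1}$$
In the birth-death dynamics, points die at unit rate and are born at rate $\lambda$. These dynamics are reversible, with Dirichlet form
$$\mathcal E(H)=E\int\lambda(\xi,Y)\{D_\xi H(Y)\}^2d\xi .$$
The process has spectral gap at least $\gamma$ if $\gamma\operatorname{Var}H\le\mathcal E(H)$ for all square integrable $H$.

## 3 Semi-parametric modelling and methodology

### 3.1 The model

We observe a finite process on the cube $W_n=[0,n^{1/d})^d$, where $n^{1/d}$ is an integer. Following Jensen et al. (2025), its unnormalized density is
$$g(y)=h(y)\exp\{\beta^\top v(y)\}\prod_{(u,i)\in y}\phi(u),\qquad v(y)=\sum_{\xi\in y}z(\xi)+v^0(y).\tag{2}$$
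Here $\beta\in\Theta\subset\mathbb R^q$ is the parameter of interest and $\phi\ge0$ is the unknown baseline. The vector $z$ contains covariates, and $v^0$ is a translation invariant interaction statistic with $v^0(\emptyset)=0$. The factor $h$ is the indicator that points of types $i$ and $j$ are at least $r_{ij}\in[0,R]$ apart. We call $y$ allowed if $h(y)=1$.

We write $\vartheta=(\beta,\phi)$. The distance between $(\beta,\phi)$ and $(\beta',\phi e^\eta)$ is $\|\beta-\beta'\|+\|\eta\|_\infty$. Unless indicated otherwise, expectations refer to a reference value $\vartheta^*=(\beta^*,\phi^*)$.

### 3.2 Information matrices

A polynomial of degree at most $k$ is a function
$$F(y)=\sum_{S\subset y,\ |S|\le k}f(S).$$
It is a *location polynomial* if its kernel $f$ does not depend on the types. Let $\mathcal U_k$ be the space of square integrable location polynomials of degree at most $k$. Let $\mathcal U_\infty$ be the space of all square integrable functions of $X$. With $\Pi_k$ the orthogonal projection on $\mathcal U_k$, define
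$$I_{n,k}=n^{-1}\operatorname{Var}(v-\Pi_kv),\qquad k=1,2,\dots,\infty .$$

These matrices decrease with $k$. The score of a perturbation $\phi e^{t\eta}$ is the centred sum $\sum_{u\in X}\eta(u)$, so $I_{n,1}$ is the usual semi-parametric information. At the other end,
$$I_{n,\infty}=n^{-1}E\operatorname{Var}\{v(Y)\mid X\}$$
is the information in the types given the locations. The intermediate spaces arise because the Taylor expansion of $\prod_{u\in X}\{1+\eta(u)\}$ to order $k$ belongs to $\mathcal U_k$.

### 3.3 Block conditional likelihood

Let $L>8R$ be a power of two. The *corridor* consists of the locations in $W_n$ with some coordinate within $2R$ of $L\mathbb Z$. Its complement splits into *blocks* $b$, which are cubes of side $L-4R$ except at the boundary of $W_n$. Let $\omega$ be the marked configuration in the corridor. The log likelihood of the types in the blocks, given $X$ and $\omega$, is
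$$\ell_L(\beta)=\sum_b\Big[\beta^\top v(Y_b\cup\omega)-\log\sum_y h(y\cup\omega)\exp\{\beta^\top v(y\cup\omega)\}\Big],\tag{3}$$
where $y$ runs over the assignments of types to $X_b$. This function is concave on $\mathbb R^q$ and does not involve $\phi$. We denote a maximizer by $\hat\beta_L$, defined arbitrarily if none exists.

### 3.4 Projected scores for slowly varying baselines

If $\phi$ is nearly constant on each block, less needs to be discarded. For finite $k$, put $l=6k+6$. Let $\mathcal T_k(b)$ be the closed span of the functions $N(b)^jF(X_b)$, where $0\le j\le l$ and $F$ is a square integrable location polynomial of degree at most $k$. Let $\mathcal T_\infty(b)$ contain all square integrable functions of $X_b$.

Put $v_b=v(Y_b\cup\omega)-v(\omega)$. Let $s_b(\vartheta)$ be the residual from projecting $v_b$ on $\mathcal T_k(b)$ under $P_\vartheta(\cdot\mid\omega)$, and define
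$$J_b(\vartheta)=E_\vartheta\{s_b(\vartheta)s_b(\vartheta)^\top\mid\omega\},\qquad J_{n,k,L}=n^{-1}E\sum_bJ_b(\vartheta^*).$$
For $k=\infty$, the sum of the $s_b$ is the gradient of (3).

For finite $k$ we need a preliminary estimator $\tilde\beta$ with values in $\Theta\cap n^{-1/2}\mathbb Z^q$. We also need a rough estimate of $\phi$, which we obtain from isolated points in the corridor, in the spirit of Coeurjolly and Morsli (2013). For nodes $o\in L\mathbb Z^d$ with $B(o,2R)\subset W_n$, let
$$A^0_o=1[N\{B(o,2R)\}=0],\qquad A^1_o=1[N\{B(o,2R)\}=N\{B(o,R)\}=1],$$
and let $Z_o(\beta)=\int_{B(o,R)}e^{\beta^\top v(\{\xi\})}d\xi$. Summing over the $M_n=\lceil n^{1/(4k+4)}\rceil$ nodes nearest to $b$, put
$$\hat\phi_b=\frac{\sum_oA^1_o/Z_o(\tilde\beta)}{\sum_oA^0_o},$$
with $\hat\phi_b=1$ if either sum vanishes. Regarding $\hat\phi_b$ as a constant baseline on $b$, we define
$$\hat\beta_{k,L}=\tilde\beta+\Big\{\sum_bJ_b(\tilde\beta,\hat\phi_b)\Big\}^{-1}\sum_bs_b(\tilde\beta,\hat\phi_b).\tag{4}$$

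## 4 Asymptotic results

We let $n\to\infty$ with $\beta^*$ fixed. The covariates and $\phi^*$ may depend on $n$, and are set to zero outside $W_n$. The constants in the following conditions do not depend on $n$.

**C.1** The set $\Theta$ is compact and convex with non-empty interior. For $\xi=(u,i)$, the increment $D_\xi v(y)$ depends on $y$ only through $y_{B(u,R)}$. Whenever $y\cup\xi$ is allowed,
$$\|D_\xi v(y)\|\le c_1(1+|y_{B(u,R)}|)\quad\text{and}\quad\beta^\top D_\xi v(y)\le c_1\ \text{ for all }\beta\in\Theta .$$

**C.2** The functions $z$ and $\phi^*$ are uniformly bounded. Their restrictions to unit lattice cubes, translated to the origin, form a relatively compact subset of $L^1$.

**C.3** For some $\gamma>0$, all pinned processes $P_\vartheta^\zeta$ with $\vartheta$ within distance $\gamma$ of $\vartheta^*$ have spectral gap at least $\gamma$.

**C.4** For each $r_0$ there are $C,\kappa>0$ such that, for every $u$, every function $|H|\le1$ of $Y_{B(u,r_0)}$ and every $r>r_0$,
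$$E\big|E(H\mid X,Y_{B(u,r)^c})-E(H\mid X_{B(u,r)})\big|\le Ce^{-\kappa r}.$$

**C.5** The smallest eigenvalue of $I_{n,k}$ has a positive limit inferior.

Let $\varepsilon_n\to0$. A class $\mathcal F_n$ of baselines $\phi^*e^\eta$ is a *neighbourhood of size* $\varepsilon_n$ if it has two properties. First, $\|\eta\|_\infty\to0$ uniformly over the class. Second, the class includes every smooth $\eta$ with $\|\eta\|_\infty+\|\nabla\eta\|_\infty\le\varepsilon_n$.

Fix a non-zero $c\in\mathbb R^q$ and put $\sigma^2_{n,k}=c^\top I_{n,k}^{-1}c$. The local maximum risk of an estimator is
$$\mathcal R_{n,T}(\hat\beta)=\sup E_{\beta,\phi}\min\big[n\{c^\top(\hat\beta-\beta)\}^2,\,T\big].\tag{5}$$
The supremum is over $\phi\in\mathcal F_n$ and $\beta\in\Theta$ with $\|\beta-\beta^*\|\le Tn^{-1/2}$. The standard normal distribution function is denoted by $\Phi$.

**Theorem 1.** *Assume C.1–C.5 with $k=\infty$. Let $\mathcal F_n$ be a neighbourhood of size $\varepsilon_n$, where $n^a\varepsilon_n\to\infty$ for every $a>0$.*

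*(i) With the infimum taken over all estimators,*
$$\lim_{T\to\infty}\limsup_{n\to\infty}\Big|\inf_{\hat\beta}\mathcal R_{n,T}(\hat\beta)-\sigma^2_{n,k}\Big|=0.\tag{6}$$

*(ii) Let $L=L_n\to\infty$ sufficiently slowly. Then, uniformly over the parameters in (5) for each $T$,*
$$(nI_{n,\infty})^{1/2}(\hat\beta_L-\beta)\xrightarrow{d}N(0,\mathrm{Id}),\qquad -n^{-1}\nabla^2\ell_L(\hat\beta_L)-I_{n,\infty}\xrightarrow{P}0 .$$

*(iii) Let $\beta^*$ be interior to $\Theta$, let $t>0$, and put $\beta_n=\beta^*+tn^{-1/2}\sigma_{n,\infty}^{-1}I_{n,\infty}^{-1}c$. If tests $\psi_n$ satisfy $\limsup_n\sup_{\phi\in\mathcal F_n}E_{\beta^*,\phi}\psi_n\le\alpha_0$ with $0<\alpha_0<1$, then*
$$\limsup_n\inf_{\phi\in\mathcal F_n}E_{\beta_n,\phi}\psi_n\le\Phi\{\Phi^{-1}(\alpha_0)+t\}.$$
*The one-sided Wald test for $c^\top\beta$ based on (ii) attains this bound.*

The lower bounds apply to every larger class of baselines, including the unrestricted class. Thus an estimator that knows $\phi$ to within a relative error $1/\log n$ cannot improve on (3), which uses no knowledge of $\phi$. Part (iii) also gives an optimal one-sided check of a model against an omitted covariate or interaction, obtained by appending the omitted statistic to $v$.

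The locations become useful when the local variation of the baseline is polynomially small.

**Theorem 2.** *Let $k\ge1$ be finite. Assume C.1–C.3 and C.5, and let $\phi^*$ be uniformly bounded away from zero on $W_n$. Let $\mathcal F_n$ be a neighbourhood of size $\varepsilon_n$, where*
$$n^{1/2}\varepsilon_n^k\to\infty,\qquad n^{1/2}\varepsilon_n^{k+1}\to0 .$$
*Suppose that $|\log\phi(u)-\log\phi(u')|\le C\varepsilon_n$ for all $\phi\in\mathcal F_n$ and $u,u'\in W_n$ with $\|u-u'\|\le1$. Then (6) holds for this $k$. The bound is attained by (4) if $L\to\infty$ sufficiently slowly and $n^{1/2}(\tilde\beta-\beta)$ is uniformly tight.*

To obtain (6), one may take $\tilde\beta$ to be $\beta^*$ rounded to the grid. A data-based choice is the rounded maximizer of (3), provided C.4 holds and C.5 holds with $k=\infty$.

For example, let $\log\phi(u)=f(n^{-1/d}u)$, with $f$ in a Hölder ball of exponent $\alpha\le1$. Let the reference function be interior to the ball, and let $\mathcal F_n$ be a slowly shrinking uniform neighbourhood of it in the ball. Then $\varepsilon_n$ can be taken proportional to $n^{-\alpha/d}$. Under the conditions of Theorem 2, the minimax variance is $\sigma^2_{n,k}$ whenever
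$$\frac d{2k+2}<\alpha<\frac d{2k}.$$

Both theorems depend on the locality of the projections $\Pi_k$. Fix a sequence $\chi_1,\chi_2,\dots$ of smooth compactly supported functions. We require that it is closed under products and that, for each bounded open $B$, the members supported in $B$ are uniformly dense in $C_c(B)$. For sites $o\in\mathbb Z^d\cap W_n$, put $U_{o,i}=\sum_{u\in X}\chi_i(u-o)$. Let $\mathcal N_m$ consist of the sums $\sum_oF_o$ in which $F_o$ is an ordinary polynomial in $U_{o,1},\dots,U_{o,m}$, of degree at most $\min(k,m)$ and with coefficients bounded by $m$.

**Theorem 3.** *Assume C.1–C.3. If $k=\infty$, assume C.4. If $k$ is finite, let $\phi^*$ be uniformly bounded away from zero on $W_n$. For $\theta\in\mathbb R^q$, put $A_n(m)=\min_{F\in\mathcal N_m}n^{-1}\operatorname{Var}(\theta^\top v-F)$. Then*
$$\theta^\top J_{n,k,L}\theta\le\theta^\top I_{n,k}\theta\le A_n(m)\quad\text{and}\quad\lim_{L\to\infty}\limsup_{n\to\infty}\{A_n(L)-\theta^\top J_{n,k,L}\theta\}=0 .$$

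The proofs are in Sections A–D.

Condition C.1 covers multi-type Strauss models with non-positive interaction parameters or positive hard-core distances, as well as Geyer and area-interaction models. Condition C.2 covers bounded functions that are equicontinuous, or piecewise constant with bounded perimeter per unit cube. The next result, proved in Section E, gives explicit conditions for C.3 and C.4.

**Proposition 1.** *Assume C.1 and C.2, and let $\bar\lambda$ bound the conditional intensity near $\vartheta^*$. Then C.3 and C.4 hold in each of the following cases.*

*(a) $p\bar\lambda|B(0,R)|<1$.*

*(b) The interaction is pairwise, and for all $\beta\in\Theta$ near $\beta^*$ the factor for two points at $u,u'$ lies in $[1-a(u-u'),1]$, whatever their types. Here $0\le a\le1_{B(0,R)}$ is even and $p\bar\lambda\int a<1$.*

*(c) The set $\{\phi^*>0\}$ is a union of pieces of uniformly bounded diameter that are more than $R$ apart.*

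Case (c) places no restriction on the strength of interaction. Any baseline can be brought into this case by setting it to zero on an arbitrarily small fraction of the window. For repulsive single-type models, much sharper gap criteria are discussed by Göbel et al. (2026).

## 5 Comparison with conditional pseudo likelihood

The conditional pseudo score is
$$e=\sum_{u\in X}\{v-E(v\mid X\text{ and all types except that of }u)\}.$$
Put $s=v-E(v\mid X)$. Differentiating $E_\beta(e\mid X)=0$ shows that the sensitivity is $S=n^{-1}\operatorname{Cov}(e,s)$. With $\Sigma=n^{-1}\operatorname{Var}e$, the asymptotic variance in Jensen et al. (2025) is $S^{-1}\Sigma S^{-1}$. We compare it with the minimax variance in three two-type models.

### 5.1 Separate towns

Let unlike types have hard-core distance $R$, with no other interaction. Let $v$ be the number of type 1 points minus the number of type 2 points, and take $\beta^*=0$. Suppose $\phi^*$ is periodic and supported on towns of diameter less than $R$. The towns are more than $R$ apart, and $\phi^*$ has integral $\Lambda$ over each. This is case (c).

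All $N$ points of a town have the same type, and $P(N=j)$ is proportional to $\Lambda^j/j!$ for $j\ge1$. The conditional information per town is $EN^2$. The pseudo score vanishes unless $N=1$, so its variance and sensitivity per town both equal $P(N=1)$. The efficiency of conditional pseudo likelihood is therefore
$$\frac{P(N=1)}{EN^2}=\frac{e^{-\Lambda}}{1+\Lambda}.$$
It is about 1.2% at $\Lambda=3$ and tends to zero as $\Lambda\to\infty$.

### 5.2 Strauss interaction at the Poisson process

Let $v_1$ count type 1 points and let $v_2$ count $R$-close pairs of type 1 points. Take $\Theta=[-1,1]\times[-1,0]$, $\beta^*=0$ and constant $\phi^*$, so that case (b) applies. The target is $\beta_2$. Put $A=(\phi^*)^2|B(0,R)|$. We omit edge terms, whose variance is $o(n)$.

After projection on $v_1$, only the second order Poisson integral in $v_2$ remains. It has variance $An/2$ and is orthogonal to $\mathcal U_1$.

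Next code the types as $\tau_u=\pm1$, and let $n_u$ be the number of $R$-neighbours of $u$. Put
$$V_1=\sum_u\{n_u-2\phi^*|B(0,R)|\}\tau_u,\qquad V_2=\sum_{R\text{-close pairs}}\tau_u\tau_{u'}.$$
These are uncorrelated, with variances $4An$ and $2An$. After elimination of $\beta_1$, the conditional score is $(V_1+V_2)/4$ and the pseudo score is $(V_1+2V_2)/4$. Since $E(v\mid X)\in\mathcal U_2$, we obtain the following limits.

| Quantity | Asymptotic variance |
|---|---|
| Usual semi-parametric bound, $k=1$ | $2/A$ |
| Minimax bound, $2\le k\le\infty$ | $8/(3A)$ |
| Conditional pseudo likelihood | $3/A$ |

The efficiency for an unrestricted baseline is $8/9$ at every intensity and range.

### 5.3 Repulsion between types

Let $v$ count $R$-close pairs of unlike types, with $\Theta\subset(-\infty,0]$, $\beta^*<0$ and constant $\phi^*>0$. Assume $2\phi^*|B(0,R)|(1-e^{\beta^*})<1$, so that case (b) applies. Section E shows that the efficiency of conditional pseudo likelihood is bounded away from one. It also shows that
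$$\liminf_n(I_{n,k}-I_{n,\infty})>0\ \text{ for every finite }k,\qquad \lim_{k\to\infty}\limsup_n(I_{n,k}-I_{n,\infty})=0.\tag{7}$$
Although the interaction is pairwise, the minimax variance therefore increases at infinitely many of the thresholds $d/(2k)$ as the baseline becomes rougher.

## 6 Discussion

Under C.1–C.5, the information that survives a common unobserved confounder is exactly the information in the types given the locations. This justifies the conditioning used by Jensen et al. (2025). It also shows that improvements must come from the joint distribution of the types, unless the baseline is assumed to vary slowly. Section 5.1 suggests that the gain can be large when strongly interacting points are concentrated in towns.

Our results have limits. The central limit theorem of Jensen et al. (2025) needs no weak dependence, whereas our efficiency results use it. We do not know whether C.4 can be removed from Theorem 1. Conditioning can destroy the mixing of a random field (Rebeschini and van Handel, 2015). Theorem 2 does not cover the critical sizes $\varepsilon_n\asymp n^{-1/(2k)}$. Finally, we give no practical rule for choosing $L$. The estimator (3) involves only finite sums, while (4) serves mainly to show that the bound is sharp.

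## A Preliminary lemmas

The positive constants $C$ and $\kappa$ may change between lines. They never depend on $n$, on a position in the window, or on a pinning.

A *local sum* is a sum $G=\sum_oG_o$ over sites, where $G_o$ depends only on $Y_{B(o,r)}$ and $|G_o|\le C^{1+N\{B(o,r)\}}$, with $r$ and $C$ fixed. Adding the unit lattice cubes one at a time in lexicographic order shows that $v$ is a local sum.

Suppose that $e_o$ depends only on $Y_{B(o,r)}$, where $r\ge1$. The GNZ formula gives
$$\mathcal E(e_o)\le2E\big[(N\{B(o,r)\}+Cr^d)e_o^2\big]\le Cr^d\|e_o\|_4^2 .$$
Each point affects at most $Cr^d$ of the $e_o$. Hence C.3 gives
$$\operatorname{Var}\sum_oe_o\le Cr^{2d}\sum_o\|e_o\|_4^2.\tag{8}$$
In particular, local sums have variance $O(n)$. Clipping their terms at a high level, or dropping a small fraction of the terms, changes them by a variable whose variance is an arbitrarily small multiple of $n$.

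The first lemma uses the finite speed of propagation argument of Bertini et al. (2002).

**Lemma 1.** *Consider any of the processes in C.3. Let $|G|\le1$ depend only on $Y_{B(o,r)}$, where $r\ge\max(R,1)$. There are functions $w$ and $e$ of $Y_{B(o,3r)}$ with $|w|\le Cr$, $|e|\le2$, $Ee=0$ and $\|e\|_2\le Ce^{-\kappa r}$ such that, for all square integrable $K$,*
$$\operatorname{Cov}(G,K)=E(eK)+\int_{B(o,2r)}E\{\lambda(\xi,Y)D_\xi w\,D_\xi K\}\,d\xi .$$

*Proof.* Let $P_t$ be the birth-death semigroup. Let $P'_t$ be the semigroup with births and deaths restricted to $B(o,2r)$. Put
$$w=\int_0^tP'_sG\,ds,\qquad e=P_t'G-EG .$$
Then $G-P'_tG$ is minus the restricted generator applied to $w$, and the identity follows from GNZ.

Couple the two dynamics using the same lifetimes and the same birth proposals, made at rate $\bar\lambda$. A discrepancy in $B(o,r)$ requires a chronological chain of $j=\lfloor r/R\rfloor$ proposals that ends in this ball and has steps of length at most $R$. The expected number of such chains by time $t$ is at most $Cr^d(Ct)^j/j!$. If $t$ is a sufficiently small multiple of $r$, this is at most $Ce^{-\kappa r}$. Also $\|P_tG-EG\|_2\le e^{-\gamma t}$ by C.3. ∎

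Lemma 1 and clipping have the following consequence. If $G_o$ is a term of a local sum and $K$ does not depend on $Y_{B(o,r)}$, then
$$|\operatorname{Cov}(G_o,K)|\le Ce^{-\kappa r}(\operatorname{Var}K)^{1/2}.\tag{9}$$
Along the segment from $\vartheta^*$ to $(\beta,\phi^*e^\eta)$, the derivative of an expectation is a covariance with $(\beta-\beta^*)^\top v+\sum_{u\in X}\eta(u)$. By (9), the expectations of $G_o$ and of $G_oG_{o'}$, for bounded $\|o-o'\|$, are thus uniformly Lipschitz in $\vartheta$. Covariances of distant terms are uniformly summable. For a local sum $G$ and parameters $\vartheta_n$ whose distance from $\vartheta^*$ tends to zero, we obtain
$$E_{\vartheta_n}G=EG+o(n),\qquad\operatorname{Var}_{\vartheta_n}G=\operatorname{Var}G+o(n).\tag{10}$$

The next lemma needs no weak dependence. Part (b) is the reverse Poincaré inequality.

**Lemma 2.** *Consider a locally stable process of range $R$.*

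*(a) If it lives on a bounded set $B$ and $F$ is a polynomial of degree at most $k$, then for every $t\ge1$,*
$$E(t^{N(B)}F^2)\le C\,E[F^21\{N(B)\le k\}].$$
*Here $C$ depends only on $k,t,p,\bar\lambda$ and an upper bound for $|B|$.*

*(b) Let $K$ be square integrable and, for fixed $Y_{A^c}$, a polynomial of degree at most $k$ in $Y_A$. Then, for $j\ge1$,*
$$\int_{A^j}E\{\lambda(\xi,Y)(D_\xi K)^2\}\,d\xi\le C\operatorname{Var}K .$$
*Here $C$ depends only on $k,d,p,R$ and $\bar\lambda$.*

*Proof.* (a) The kernel of $F$ is $f(S)=\sum_{S'\subset S}(-1)^{|S\setminus S'|}F(S')$. Hence
$$F(y)^2\le8^{|y|}\sum_{S\subset y,\ |S|\le k}F(S)^2 .$$
Use $g(y)\le g(S)\bar\lambda^{|y\setminus S|}$ and integrate out the points of $y\setminus S$. The inversion formula also shows that $\mathcal U_k$ is closed.

(b) Partition $A$ into its intersections $Q$ with unit lattice cubes, and put $K_Q=K-E(K\mid Y_{Q^c})$. By GNZ and by part (a) applied conditionally,
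$$\int_QE\{\lambda(\xi,Y)(D_\xi K)^2\}d\xi\le2E[\{N(Q)+p\bar\lambda\}K_Q^2]\le CEK_Q^2 .$$
Divide the sets $Q$ into a bounded number of classes, within which they are more than $R$ apart. Condition on the points outside one class. The configurations in that class become independent, and each term of $K$ involves at most $k$ of them. The Hoeffding decomposition of $K$ therefore has no components of order above $k$. A component of order $i$ contributes $i$ times to $\sum_QEK_Q^2$, so this sum over the class is at most $k\operatorname{Var}K$.

This proves the case $j=1$. For larger $j$, apply that case repeatedly to $D_\xi K$ under $P^\xi$, and use (1). ∎

**Lemma 3.** *Fix a ball $B$. Every sequence of windows and sites $o_j$ has a subsequence along which the covariates shifted by $-o_j$ converge almost everywhere, and the densities $f_j$ of $(Y-o_j)_B$ converge $\mu$-almost everywhere. Moreover, $f_j\le C^{1+N(B)}$.*

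*Proof.* By C.2 we may assume that the shifted $z$ and $\phi^*$ converge almost everywhere. Let $\zeta$ be the configuration outside $B$ but within distance $R$ of it. For almost every $y$, the conditional densities $f_j(y\mid\zeta)$ converge for all allowed $\zeta$ and are bounded in $\zeta$. They therefore converge in $L^2(\mu)$ as functions of $\zeta$. The densities of $\zeta$ are bounded in $L^2(\mu)$, so they converge weakly along a subsequence. The inner product of these two functions is $f_j(y)$, which thus converges. ∎

## B Proof of Theorem 3

Write $v$ for $\theta^\top v$, write $s_b$ for $\theta^\top s_b(\vartheta^*)$, and put $s=\sum_bs_b$ and $H=v-s$. The $s_b$ are independent and centred given $\omega$, so $\operatorname{Var}s=n\theta^\top J_{n,k,L}\theta$.

Let $\mathcal V_L$ consist of the square integrable functions which, for each block $b$ and almost every $Y_{b^c}$, belong to $\mathcal T_k(b)$. Then $s$ is orthogonal to $\mathcal V_L$, and $H\in\mathcal V_L$. Thus $H$ is the projection of $v$ on $\mathcal V_L$.

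Each block for $L$ lies in a block for $2L$, so $\mathcal N_m\subset\mathcal U_k\subset\mathcal V_{2L}\subset\mathcal V_L$. This proves the inequalities in the theorem. It also shows that
$$\Delta_n(L)=A_n(L)-\theta^\top J_{n,k,L}\theta$$
decreases with $L$, and that $\operatorname{Var}H\le\operatorname{Var}v\le Cn$.

### B.1 The case $k=\infty$

Here $H=E(v\mid X,\omega)$. For $F\in\mathcal N_m$ we have $\operatorname{Var}(v-F)=\operatorname{Var}s+\operatorname{Var}(H-F)$. It suffices to make the last term a small multiple of $n$ by choosing $L$ and then $m$ large.

Conditional expectation does not increase variance. By (8), we may therefore clip the terms $v_o$ of $v$. With $r=L^{1/2}$, we may also drop the sites for which $B(o,r)$ is not contained in a block. For the remaining sites put
$$H_o=E(v_o\mid X,\omega),\qquad H'_o=E(v_o\mid X_{B(o,r)}).$$
Both are bounded and depend only on the points within distance $CL$ of $o$. The $\sigma$-field of $(X,\omega)$ lies between the two $\sigma$-fields in C.4, so $E|H_o-H'_o|\le Ce^{-\kappa r}$. By (8),
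$$\operatorname{Var}\sum_o(H_o-H'_o)\le CL^{2d}e^{-\kappa r/2}n .$$

Fix $L$ and $\delta>0$. We claim that, for some $m$, every $H'_o$ is within $\delta$ in $L^4$ of a term $F_o$ permitted in $\mathcal N_m$. Together with (8), this completes the proof.

If the claim fails, choose a counterexample for each $m=j$ and apply Lemma 3. The shifted function $H'_j$ is a ratio of finite sums over types. It converges almost everywhere on the set where the limiting density of the locations is positive. Extend the limit $H'$ by zero. Dominated convergence gives $\int|H'_j-H'|^4f_j\,d\mu\to0$.

The statistics $\sum_u\chi_i(u)$ with $\chi_i$ supported in the ball generate the $\sigma$-field of the locations there, and they have all exponential moments. Polynomials in them are therefore dense in $L^4$ of the limiting law. One such polynomial is within $\delta$ of $H'_j$ for all large $j$, a contradiction.

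### B.2 The case of finite $k$

Suppose the assertion fails. By monotonicity there are $\delta_0>0$ and a subsequence along which $\liminf_n\Delta_n(L)\ge\delta_0$ for every $L$. Along a further subsequence, $A_n(m)\to A(m)$ for every $m$. Put $A=\inf_mA(m)$.

Fix $0<\delta<1$. In this subsection, $C$ does not depend on $\delta$ or $L$, and other dependencies are shown by subscripts.

**Step 1. A nearly optimal residual.** Choose $m_0$ with $A(m_0)\le A+\delta^2$. Let $F^0$ attain $A_n(m_0)$, and put $G=v-F^0$. Then $G$ is a local sum, and $\operatorname{Var}G+\operatorname{Var}F^0\le Cn$.

Let $m$ be fixed and let $F\in\mathcal N_m$ satisfy $\operatorname{Var}F\le Cn$. Since $F^0+\delta F\in\mathcal N_{m_0+m}$, we have $\operatorname{Var}(G-\delta F)\ge An+o(n)$. Expanding the variance gives
$$\operatorname{Cov}(G,F)\le C\delta n+o(n).\tag{11}$$
We want the same bound with $H$ in place of $F$. The obstacle is that the coefficients of $H$ depend on the marked configuration $\omega$.

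**Step 2. Removing the dependence on the corridor.** Given $\omega$, the function $H$ is a location polynomial of degree at most $k+l$ in the points of the blocks. By Lemma 2(b), with the integral taken over $j$-tuples in the blocks,
$$\int E\{\lambda(\xi,Y)(D_\xi H)^2\}d\xi\le Cn,\qquad 1\le j\le k+1.\tag{12}$$

Call a non-empty set $u$ of at most $k$ locations *admissible* if it lies in one block and has an allowed assignment of types $\xi$. Let $O_u$ be the event that $X$ has no point within distance $R$ of $u$. Then $P(O_u)\ge\kappa$, and on $O_u$ we have $\lambda(\xi,Y)=\lambda(\xi,\emptyset)\ge\kappa$. Define
$$a(u)=E(D_\xi H\mid O_u).$$
This does not depend on the choice of $\xi$, and (12) gives $\int a(u)^2du\le Cn$ for each size of $u$.

Set $f(u)=0$ if $u$ is not admissible. For admissible $u$, define $f$ by downward induction on $|u|$ through
$$f(u)=a(u)-E\Big\{\sum_{\emptyset\ne S\subset X}f(u\cup S)\Bigm| O_u\Big\}.$$
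Let $F'=\sum_bF'_b$ be the location polynomial with kernel $f$, split according to blocks. Then $E(D_uF'\mid O_u)=a(u)$ for admissible $u$, and $D_uF'=0$ for all other non-empty $u$.

For any variable $Z$ we have $|EZ-E(Z\mid O_u)|^2\le\operatorname{Var}Z/P(O_u)$. Combining this with C.3 gives
$$E(D_uF')^2\le2a(u)^2+C\operatorname{Var}(D_uF')\le2a(u)^2+C\int E(D_{u\cup u'}F')^2du' .$$
Downward induction shows that $\int E(D_uF')^2du\le Cn$ for each size $|u|\ge1$. By C.3 again,
$$\operatorname{Var}F'+\sum_b\operatorname{Var}F'_b\le Cn .$$

We also need a bound for a single block. The term $v_b-s_b$ of $H$ has second moment at most $C_L$. Lemma 2(b) and the recursion then show that the kernels of each $F'_b$ have $L^2$ norm at most $C_L$.

Put $K=H-F'$. Then $\operatorname{Var}K\le Cn$, the bound (12) holds for $K$, and
$$E(D_\xi K\mid O_u)=0\tag{13}$$
for almost all allowed tuples $\xi$ of at most $k$ points in one block, where $u$ denotes the locations of $\xi$.

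**Step 3. Expanding the covariance of $G$ and $K$.** Clip the terms $G_o$ at a level $M$ so large that $G$ changes by a variable of variance at most $\delta^2n$. Let $r\ge\max(R,1)$ exceed the radius of dependence of these terms, and put $r'=3^{k+1}r$. Drop the sites for which $B(o,r')$ is not inside a block of full size. When $L$ is large compared with $r$, the dropped terms have variance at most $\delta^2n+o(n)$. The two changes alter $\operatorname{Cov}(G,K)$ by at most $C\delta n+o(n)$.

For each remaining site we construct terms
$$\Psi_{o,j}=\int E\{\lambda(\xi,Y)G_{o,j}(\xi,Y)D_\xi K\}\,d\xi,\qquad 1\le j\le k+1 .$$
The integral is over $j$-tuples in $B(o,2\cdot3^{j-1}r)$. The function $G_{o,j}(\xi,\cdot)$ depends only on $Y_{B(o,3^jr)}$ and is bounded by $CMr^j$. Lemma 1 gives the first term through
$$\operatorname{Cov}(G_o,K)=E(e_oK)+\Psi_{o,1}.$$

Suppose $\Psi_{o,j}$ has been constructed, with $j\le k$. By (1), its integrand is $\rho(\xi)E^\xi(G_{o,j}D_\xi K)$. Since $\lambda(\xi,Y)$ is constant on $O_u$, equation (13) gives $E^\xi(1_{O_u}D_\xi K)=0$. We may thus replace $G_{o,j}$ by
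$$G_{o,j}-1_{O_u}\,E^\xi G_{o,j}\big/P^\xi(O_u).$$
This function is centred under $P^\xi$. It has the same radius of dependence and, as $P^\xi(O_u)\ge\kappa$, the same order of magnitude. Applying Lemma 1 under $P^\xi$ produces $\Psi_{o,j+1}$, with
$$|\Psi_{o,j}-\Psi_{o,j+1}|\le CMr^je^{-\kappa r}\int_{B(o,r')^j}\rho(\xi)\{E^\xi(D_\xi K)^2\}^{1/2}d\xi .$$

By Cauchy–Schwarz and (12), these errors sum over $o$ and $j$ to at most $CMr^Ce^{-\kappa r}n$. By (8), a bound of the same form holds for $|E(K\sum_oe_o)|$. Fix $r$ so that both bounds are at most $\delta n$. This choice does not depend on $L$.

**Step 4. The term of order $k+1$.** Let $j=k+1$. For $j$-tuples we have $D_\xi K=D_\xi H$. For two such tuples $\xi,\xi'$ in a block $b$,
$$\prod_{i=1}^j(D_{\xi_i}-D_{\xi'_i})H(Y)=0\tag{14}$$
almost everywhere on the set where $Y\cup\xi\cup\xi'$ is allowed. Indeed, the left side is a signed sum of values of $H$ at configurations with the same $N(b)$, and it vanishes for polynomials of degree at most $k$. It thus vanishes for the generators of $\mathcal T_k(b)$, and hence for their limits.

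For $S\subset\{1,\dots,j\}$, let $\xi^S$ have entries $\xi_i$ for $i\in S$ and $\xi_i'$ otherwise. By (14), $D_\xi H$ is a signed sum of the $D_{\xi^S}H$ over proper subsets $S$.

Let $\Omega_b$ be the event that a part of $b$ of volume at least $\kappa L^d$ is farther than $R$ from $X$. The block contains of order $L^d$ disjoint balls of radius $2R$. Each is empty with conditional probability bounded below. Comparison with a binomial variable shows that, for small $\kappa$, $P(\Omega_b^c)\to0$ uniformly as $L\to\infty$.

Consider the tuples $\xi'$ in $b$ whose points are farther than $R$ from $X$, from $B(o,r')$ and from each other. On $\Omega_b$, and for large $L$, they have measure at least $\kappa L^{dj}$. For such $\xi'$ and for $\xi$ in $B(o,r')$, the configuration $Y\cup\xi\cup\xi'$ is allowed whenever $Y\cup\xi$ is. Moreover, $\lambda(\xi,Y)\le C\lambda(\xi^S,Y)$. Averaging over $\xi'$ gives
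$$1_{\Omega_b}\lambda(\xi,Y)(D_\xi H)^2\le CL^{-dj}\sum_{S\text{ proper}}\int_{b^j}\lambda(\xi^S,Y)(D_{\xi^S}H)^2d\xi' .$$

Take expectations, integrate over $\xi\in B(o,r')^j$, and sum over $o$. If $S\ne\emptyset$, the unused coordinates of $\xi'$ contribute at most $CL^{d(j-1)}$, and each $\xi^S$ arises from at most $C_r$ sites. If $S=\emptyset$, each $\xi'$ arises from at most $L^d\le L^{d(j-1)}$ sites. By (12), the total is at most $C_rL^{-d}n$.

Applying Cauchy–Schwarz separately on $\Omega_b$ and its complement, we obtain
$$\sum_o|\Psi_{o,k+1}|\le C_{r,M}\,n\big\{L^{-d/2}+\max_bP(\Omega_b^c)^{1/2}\big\},$$
where the maximum is over blocks of full size. We can therefore fix $L\ge m_0$ so that, for the original $G$,
$$|\operatorname{Cov}(G,K)|\le C\delta n+o(n).\tag{15}$$

**Step 5. Smoothing the kernels.** Let $G_b$ be the sum of the $G_o$ over sites within a fixed distance of $b$. By (9), this distance can be chosen so that
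$$|\operatorname{Cov}(G-G_b,F)|\le\delta(\operatorname{Var}F)^{1/2}$$
for every square integrable function $F$ of $Y_b$.

We claim that there is an $m$ with the following property. For each $b$ there is a function $F_b''$ of $X_b$, permitted as a term of $\mathcal N_m$ at the corner of the $L$-cube containing $b$, such that
$$\operatorname{Var}F''_b\le\operatorname{Var}F'_b+1,\qquad|\operatorname{Cov}(G_b,F'_b-F''_b)|\le\delta .$$

Otherwise take a counterexample for each $m$ and translate it to the origin. By Lemma 3, the densities and the functions $G_b$ converge almost everywhere along a subsequence, with bounds exponential in the number of points. By Step 2, we may assume that the kernels of $F'_b$ converge weakly in $L^2$. The polynomials then converge weakly in $L^2(t^N\mu)$, for every $t\ge1$, to a location polynomial $F$. Hence their covariances with $G_b$ converge, and the variance of $F$ under the limiting law is at most the limit inferior of their variances.

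Approximate the kernels of $F$ in $L^2$ by sums of products of functions $\chi_i$ supported in the block. Since the $\chi_i$ are closed under products, the result is an ordinary polynomial of degree at most $k$ in finitely many $U_{o,i}$. A sufficiently accurate approximation satisfies both inequalities for all late members of the subsequence. This contradiction proves the claim.

Put $F''=\sum_bF''_b\in\mathcal N_m$. By C.3 and Lemma 2(b),
$$\operatorname{Var}F''\le C\sum_b\mathcal E(F''_b)\le C\sum_b\operatorname{Var}F''_b\le Cn .$$
Summing the covariance bounds over the blocks gives $|\operatorname{Cov}(G,F'-F'')|\le C\delta n$.

**Step 6. Conclusion.** Take the covariance of $G$ with
$$G=s+K+(F'-F'')+(F''-F^0).$$
By (11), (15) and Step 5,
$$\operatorname{Var}G\le\operatorname{Cov}(G,s)+C\delta n+o(n).$$
Since $2\operatorname{Cov}(G,s)\le\operatorname{Var}G+\operatorname{Var}s$, it follows that $\limsup_n\Delta_n(L)\le C\delta$. For small $\delta$ this contradicts the choice of the subsequence. ∎

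## C Proofs of the lower bounds

By C.5 and (8), we may pass to a subsequence along which $I_{n,k}$ converges to a non-singular matrix $I$. Put $\sigma^2=c^\top I^{-1}c$.

### C.1 Least favourable mixtures

Fix $\theta\in\mathbb R^q$ and $\delta,\tau>0$. Consider a path
$$\beta_t=\beta^*+n^{-1/2}(\theta_0+t\theta),\qquad|t|\le\tau .$$
Since $\Theta$ is convex with non-empty interior, we can choose $\|\theta_0\|\le C\tau\|\theta\|$ so that the path lies in $\Theta$ for large $n$. If $\beta^*$ is interior, we take $\theta_0=0$.

By Theorem 3 there is an $L$ with $\Delta_n(L)\le\delta$ for all large $n$. Put $m=L$ and $k'=\min(k,m)$. Let $F=\sum_oF_o$ attain $A_n(m)$, and put $G=\theta^\top v-F$. In multi-index notation,
$$F_o=\sum_{|\mathbf j|\le k'}c_{o,\mathbf j}U_o^{\mathbf j},\qquad U_o=(U_{o,1},\dots,U_{o,m}).$$

For vectors $w_o\in[-1,1]^m$, define the baseline
$$\phi_w(u)=\phi^*(u)\exp\Big\{\varepsilon\sum_o\sum_{i\le m}w_{o,i}\chi_i(u-o)\Big\}.$$
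Here $\varepsilon=\varepsilon_n/C_m$, with $C_m$ so large that $\phi_w\in\mathcal F_n$. Under either theorem, $n^{1/2}\varepsilon^{k'}\to\infty$.

Let $\varpi$ be the probability density proportional to $e^{-\|w\|^2}$ on $[-1,1]^m$. Choose polynomials $Q_{\mathbf j}$ with
$$\int Q_{\mathbf j}(w)w^{\mathbf i}\varpi(w)\,dw=\mathbf j!\,1(\mathbf i=\mathbf j),\qquad|\mathbf i|,|\mathbf j|\le k' .$$
Put
$$Q_o=\sum_{\mathbf j}c_{o,\mathbf j}\varepsilon^{-|\mathbf j|}Q_{\mathbf j},\qquad\varpi_{o,t}=\varpi\,(1-tn^{-1/2}Q_o).$$
The function $n^{-1/2}Q_o$ and its first two derivatives tend to zero uniformly, so $\varpi_{o,t}>0$ for large $n$.

Let $Z(\beta,\phi)$ be the normalizing constant of (2). Give $w$ the density
$$\nu_t(w)\propto Z(\beta_t,\phi_w)\prod_o\varpi_{o,t}(w_o),$$
and let $\bar P_t$ be the resulting mixture of the laws $P_{\beta_t,\phi_w}$. The factors $Z$ cancel. Hence $\bar P_t$ has density proportional to
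$$h(y)e^{\beta_t^\top v(y)}\prod_{(u,i)\in y}\phi^*(u)\prod_o\int e^{\varepsilon w^\top U_o}\varpi_{o,t}(w)\,dw .$$
Its score in $t$ is the centred version of $n^{-1/2}(\theta^\top v-\sum_o\tilde F_o)$, where
$$\tilde F_o=\frac{\int Q_o(w)e^{\varepsilon w^\top U_o}\varpi(w)\,dw}{\int e^{\varepsilon w^\top U_o}\varpi_{o,t}(w)\,dw}.$$
Taylor expansion to order $k'$ shows that the numerator is $F_o+O(\varepsilon e^{C\|U_o\|})$. The reciprocal of the denominator is $1+o(1)e^{C\|U_o\|}$. Thus $\sum_o(\tilde F_o-F_o)$ is $o(1)$ times a local sum.

We next show that every local sum $G'$ satisfies
$$\operatorname{Var}_{\bar P_t}G'=\operatorname{Var}G'+o(n),\tag{16}$$
uniformly for $|t|\le\tau$. By (10), the conditional variance given $w$ equals $\operatorname{Var}G'+o(n)$. It remains to bound the variance of $E(G'\mid w)$.

By (8), the covariance matrix of the stacked vector $U=(U_o)$ given $w$ has bounded operator norm. The Hessian of $\log Z(\beta_t,\phi_w)$ in $w$ is $\varepsilon^2$ times this matrix. So for large $n$ the Hessian of $-\log\nu_t$ is at least the identity.

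For a density on a convex set with this property, the inequality of Brascamp and Lieb (1976) bounds the variance of a function by the mean squared norm of its gradient. Therefore
$$\operatorname{Var}_{\nu_t}E(G'\mid w)\le\varepsilon^2E_{\nu_t}\|\operatorname{Cov}(G',U\mid w)\|^2\le C\varepsilon^2n .$$
This proves (16). It follows that the Fisher information of $\bar P_t$ is at most $\theta^\top I\theta+\delta+o(1)$, uniformly in $t$.

### C.2 Estimation

Take $\theta=I^{-1}c/\sigma^2$, so that $c^\top\theta=1$ and $\theta^\top I\theta=\sigma^{-2}$. Given an estimator $\hat\beta$, let $\hat t$ be $n^{1/2}c^\top(\hat\beta-\beta^*)-c^\top\theta_0$, clipped to $[-\tau,\tau]$.

Give $t$ the prior density $\tau^{-1}\cos^2\{\pi t/(2\tau)\}$, which has Fisher information $\pi^2/\tau^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least the reciprocal of the sum of this information and the average information of the model. Thus
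$$E(\hat t-t)^2\ge\{\sigma^{-2}+\delta+\pi^2/\tau^2+o(1)\}^{-1}.$$
If $T\ge4\tau^2+C\tau$, the left side is at most $\mathcal R_{n,T}(\hat\beta)$. This threshold for $T$ does not depend on the subsequence. Letting $\delta\to0$ and $\tau\to\infty$ gives the lower bound in (6), for both theorems.

### C.3 Testing

Let $k=\infty$, $\theta=I^{-1}c/\sigma$ and $\theta_0=0$. Choose $\tau$ larger than the value of $t$ in Theorem 1(iii). We may replace $\theta$ in the path by $I_{n,\infty}^{-1}c/\sigma_{n,\infty}$, since this changes the score by $o(1)$ in $L^2$.

Put $s=\theta^\top\nabla\ell_L(\beta^*)$, which is a local sum. By Section B, $\operatorname{Var}(G-s)=n\Delta_n(L)\le\delta n$. By (16), the score of $\bar P_t$ is then within $\delta^{1/2}+o(1)$ in $L^2$ of the centred variable $n^{-1/2}s$.

Pass to a subsequence along which $\theta^\top J_{n,\infty,L}\theta\to\varsigma^2\le1$. Section D.1 shows that $n^{-1/2}s$ converges to $N(t\varsigma^2,\varsigma^2)$ uniformly over the components of $\bar P_t$. Its variance under $\bar P_t$ is bounded by (16).

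The covariance of a standard normal variable with a test of mean $x$ is at most $\Phi'\{\Phi^{-1}(x)\}$. Hence the power $x_n(t)=E_{\bar P_t}\psi_n$ satisfies
$$x_n'(t)\le\Phi'[\Phi^{-1}\{x_n(t)\}]+\delta^{1/2}+o(1),\qquad x_n(0)\le\alpha_0+o(1).$$
Without the error terms, the corresponding differential equation has solution $\Phi\{\Phi^{-1}(\alpha_0)+t\}$. Its right side is locally Lipschitz on $(0,1)$, so comparison bounds $\limsup_nx_n(t)$ by this solution plus an error that vanishes with $\delta$. The infimum of the power over $\mathcal F_n$ is at most $x_n(t)$. This proves the bound in Theorem 1(iii).

## D Proofs of the upper bounds

By Theorem 3,
$$\lim_{L\to\infty}\limsup_n\|I_{n,k}-J_{n,k,L}\|=0 .$$
It therefore suffices to fix a large $L$ and obtain the asymptotic variance $J^{-1}$, where $J=J_{n,k,L}$. A diagonal argument then allows $L$ to increase slowly. Constants in this section may depend on $L$. To obtain uniformity, we work under an arbitrary sequence of parameters $(\beta,\phi)$ from (5).

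### D.1 The block conditional likelihood

The first three derivatives of $\ell_L$ are local sums, with bounds uniform in the argument. Under the true parameter, the block scores are independent and centred given $\omega$, and they have bounded fourth moments.

By (8) and (10), the sum of their conditional covariance matrices is $nJ+o_P(n)$. The same holds for $-\nabla^2\ell_L(\beta)$. The conditional Lyapunov theorem gives
$$(nJ)^{-1/2}\nabla\ell_L(\beta)\xrightarrow{d}N(0,\mathrm{Id}).$$
The third derivatives are $O_P(n)$. Taylor expansion and concavity then give
$$n^{1/2}(\hat\beta_L-\beta)=J^{-1}n^{-1/2}\nabla\ell_L(\beta)+o_P(1).$$
The same expansion gives consistency of the observed information, and the limit law of $\nabla\ell_L(\beta^*)$ used in Section C.3. This proves Theorem 1(ii), the upper bound in (i), and the statement about the Wald test in (iii). ∎

### D.2 The projected scores

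By tightness and discretization, with probability arbitrarily close to one $\tilde\beta$ takes one of a bounded number of values. We may thus replace it by a deterministic $\beta'\in\Theta$ with $\|\beta'-\beta\|\le Cn^{-1/2}$. Then $\vartheta_b=(\beta',\hat\phi_b)$ is a function of $\omega$.

**The preliminary baseline.** Condition on the points outside the balls $B(o,R)$ around the nodes. The pairs $(A^0_o,A^1_o)$ are then independent. The variable $A^1_o-m_oA^0_o$ is centred, where
$$m_o=\int_{B(o,R)}\phi(u)e^{\beta^\top v(\{\xi\})}d\xi .$$
Hoeffding's inequality and a union bound show that, with probability tending to one,
$$\Big|\sum_o(A^1_o-m_oA^0_o)/Z_o(\beta')\Big|\le M_n^{2/3}$$
for the nodes attached to every block. Comparison with binomial variables similarly gives $\sum_oA^0_o\ge\kappa M_n$ for every block.

Fix $u_b\in b$. The nodes attached to $b$ lie within distance $CM_n$ of $u_b$, so
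$$m_o/Z_o(\beta')=\phi(u_b)\{1+O(M_n\varepsilon_n+n^{-1/2})\}.$$
Since $\varepsilon_n=o(M_n^{-2})$, we obtain, for all $b$ and $u\in b$,
$$\phi(u)/\hat\phi_b=e^{a_b}\{1+\eta_b(u)\},\qquad|a_b|\le CM_n^{-1/3},\quad|\eta_b|\le C\varepsilon_n.\tag{17}$$
This holds on an event determined by $\omega$ whose probability tends to one. We work on that event.

**Continuity of the projections.** Let $\Gamma_b$ denote a bound of the form $C^{1+N'}$, where $N'$ counts the points of $\omega$ within distance $R$ of $b$. Then $\sum_b\Gamma_b=O_P(n)$. For a sufficiently large constant $t$, define a norm on functions of the configuration in $b$ by
$$\|F\|_+^2=\int F(y)^2h(y\cup\omega)t^{|y|}\mu(dy).$$

By C.1, the conditional density of $Y_b$ and its first two derivatives in $(\beta,\log\phi)$ are bounded by $\Gamma_bh(y\cup\omega)t^{|y|}$. For $|y|\le k+l$, the density is at least $h(y\cup\omega)/\Gamma_b$. Lemma 2(a), applied to the density $h(\cdot\cup\omega)$, now gives
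$$\|F\|_+^2\le\Gamma_bE_\vartheta(F^2\mid\omega),\qquad F\in\mathcal T_k(b).\tag{18}$$
Thus $\mathcal T_k(b)$ does not depend on $\vartheta$, and $\|s_b(\vartheta)\|_+\le\Gamma_b$.

Work coordinatewise and put $F=s_b(\vartheta')-s_b(\vartheta)$, which lies in $\mathcal T_k(b)$. The two orthogonality relations give
$$E_\vartheta(F^2\mid\omega)=(E_\vartheta-E_{\vartheta'})\{s_b(\vartheta')F\mid\omega\}\le\Gamma_b\,\mathrm{dist}(\vartheta,\vartheta')\,\|F\|_+ .$$
By (18), $s_b$ is Lipschitz in $\vartheta$ for the norm $\|\cdot\|_+$, with constant $\Gamma_b$. Hence
$$\|s_b(\vartheta_b)-s_b(\vartheta^*)\|_++\|J_b(\vartheta_b)-J_b(\vartheta^*)\|=o(1)\Gamma_b.\tag{19}$$
With (8) and (10), this gives $\sum_bJ_b(\vartheta_b)=nJ+o_P(n)$.

**Bias.** By (17), the conditional likelihood ratio of $(\beta',\phi)$ to $\vartheta_b$ is proportional to
$$e^{a_bN(b)}\prod_{u\in X_b}\{1+\eta_b(u)\},$$
with a bounded constant of proportionality. Expand the first factor to order $l$ and the second to order $k$. The product of the expansions lies in $\mathcal T_k(b)$, so it is orthogonal to $s_b(\vartheta_b)$. The remainder is at most
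$$C^{1+N(b)}\big(M_n^{-(l+1)/3}+\varepsilon_n^{k+1}\big)=C^{1+N(b)}\,o(n^{-1/2}).$$
A further Taylor expansion from $\beta'$ to $\beta$ gives
$$E_{\beta,\phi}\{s_b(\vartheta_b)\mid\omega\}=J_b(\vartheta_b)(\beta-\beta')+o(n^{-1/2})\Gamma_b.\tag{20}$$

**Variance.** Put
$$V=\sum_b\big[s_b(\vartheta^*)-E_{\beta,\phi}\{s_b(\vartheta^*)\mid\omega\}\big].$$
Conditional independence, the density bounds above and (10) give $E_{\beta,\phi}VV^\top=nJ+o(n)$. By (19), replacing $\vartheta^*$ by $\vartheta_b$ changes $V$ by $o_P(n^{1/2})$. Substituting (20) in (4) yields
$$n^{1/2}(\hat\beta_{k,L}-\beta)=J^{-1}n^{-1/2}V+o_P(1).$$
The loss in (5) is bounded and uniformly continuous, so the risk is at most $c^\top J^{-1}c+o(1)$. This completes the proof of Theorem 2. ∎

## E Verification of the conditions and the last example

### E.1 Proof of Proposition 1

**Condition C.3.** In cases (a) and (b) there is a $\gamma>0$ such that, for every pinned process,
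$$\int|\lambda(\xi',y\cup\xi)-\lambda(\xi',y)|\,d\xi'\le1-\gamma .$$
In the usual coupling of two birth-death processes, each discrepancy dies at rate one and creates new ones at rate at most $1-\gamma$. For bounded $H$, this gives
$$|P_tH(y)-P_tH(\emptyset)|\le2\|H\|_\infty|y|e^{-\gamma t}.$$
Bounded functions are dense in $L^2$, so the spectral theorem gives a gap of at least $\gamma$. See Wu (2004) for related gap estimates.

In case (c) the process is a product over the pieces, so it suffices to treat one piece $B$. Adding the points of $y$ in random order and applying Cauchy–Schwarz gives
$$\{H(y)-H(\emptyset)\}^2\le\sum_{S\subset y}\sum_{\xi\in y\setminus S}\{D_\xi H(S)\}^2 .$$
Integrating out the remaining points, as in Lemma 2(a), gives $\operatorname{Var}H\le e^{p\bar\lambda|B|}\mathcal E(H)$.

**Condition C.4.** In cases (a) and (c), put $a=1_{B(0,R)}$. Given $X$, join each pair $u',u''$ independently with probability $a(u'-u'')$. Let $\Delta(X)$ be the probability of a path from $B(u,r_0)$ to the complement of $B(u,r-R)$.

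Fix the types of all points outside $B(u,r-R)$. We claim that changing these types changes the law of the types in $B(u,r_0)$ by at most $\Delta(X)$ in total variation. In cases (a) and (c) this follows from finite range, since $\Delta(X)$ is zero or one.

In case (b) we use the percolation comparison of Newman (1994). Take an edge from a point with fixed type to a free point, and write $a$ for its probability. The law of the types is at least $1-a$ times the law with this interaction deleted. The remainder is a mixture of laws in which the interaction is deleted and the free endpoint is also fixed. The worst total variation distance therefore satisfies the deletion and contraction recursion of the connection probability, as an inequality. Induction on the number of edges proves the claim.

It follows that $E(H\mid X,Y_{B(u,r)^c})$ is within $2\Delta(X)$ of a function of $X_{B(u,r)}$. The left side of C.4 is thus at most $4E\Delta(X)$. In case (c), this is zero for large $r$. In the other cases, counting self-avoiding paths gives
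$$E\Delta(X)\le C\Big(p\bar\lambda\int a\Big)^{\lfloor(r-r_0)/R\rfloor-1}$$
for large $r$, which decays exponentially. ∎

### E.2 Proofs for Section 5.3

Let $B$ be a ball of diameter less than $R$. Write $\operatorname{Var}_B$ for variance under the model on $B$ alone. Suppose that $H$ is translation invariant and additive over the $R$-connected components of a configuration. Then, for finite $k\ge0$ and large $n$,
$$\inf_{F\in\mathcal U_k}\operatorname{Var}(H-F)\ge\kappa n\inf_{F\in\mathcal U_k}\operatorname{Var}_B(H-F),\tag{21}$$
where $\mathcal U_0$ consists of the constants.

To prove this, place of order $n$ translates of $B$ with disjoint $R$-neighbourhoods, and condition on the points outside the translates. The translates become independent. The conditional variance is at least the sum of the variances of the first order Hoeffding components. With probability bounded below, a given translate has no outside point within distance $R$. Its component is then $H$ restricted to the translate, minus a location polynomial of degree at most $k$. This proves (21).

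For $j$ points in $B$,
$$E(v\mid X)=\frac{\sum_i\binom ji i(j-i)e^{\beta^*i(j-i)}}{\sum_i\binom jie^{\beta^*i(j-i)}}.$$
This is positive for $j\ge2$ and tends to zero as $j\to\infty$, so it is not a polynomial in $j$. On the other hand, the average of a location polynomial over $j$ uniform points in $B$ is a polynomial in $j$. Applying (21) to $H=E(v\mid X)$ proves the first part of (7). The second part follows from Theorem 3 with $k=\infty$, since $\mathcal N_m\subset\mathcal U_m$.

For two points in $B$, direct calculation gives $e=2s$. For three points of the same type it gives
$$e=\frac{1+3e^{2\beta^*}}{1+e^{2\beta^*}}\,s .$$
This ratio differs from $2$, and $s\ne0$ in both cases. Also $e=s=0$ on the empty configuration. Hence $\inf_t\operatorname{Var}_B(s-te)>0$, and (21) with $k=0$ gives $\operatorname{Var}(s-te)\ge\kappa n$ for every $t$.

Taking $t=0$ verifies C.5. Taking $t=I_{n,\infty}/S$ gives
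$$I_{n,\infty}\Sigma/S^2-1\ge\kappa/I_{n,\infty}.$$
Since $I_{n,\infty}$ is bounded, the efficiency of conditional pseudo likelihood is bounded away from one. ∎
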